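# Counting Governs Generalization in Node and Link Prediction on a Single Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message-passing graph neural network (MPNN) for link prediction is usually trained on one graph, whose observed edges serve both as labels and as input. The train–test split therefore changes the inputs, whereas existing generalization bounds keep them fixed or assume a random graph model. We determine when such training generalizes on *every* graph. The answer depends on the number $\kappa$ of copies of a message up to which the aggregation function can count. For $2^K$ networks of fixed depth $L$ on an $n$-node graph, with $K\ge\log n$, a generalization gap of $\varepsilon$ is guaranteed by $O(K\kappa(\kappa+\log n)^{L-1}/\varepsilon^2)$ training and test examples. This holds for arbitrary update functions and bounded losses, and we prove a matching lower bound. An aggregation over a finite message alphabet has polylogarithmic sample complexity if and only if its $\kappa$ is polylogarithmic. Max aggregation generalizes even with unrestricted real weights, while sum and mean aggregation can fail with one layer. For the latter two, a margin restores generalization at a rate independent of degrees and graph size. The upper bounds also cover inductive node prediction from a single graph.

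## 1 Introduction

Many graph learning problems come with only one graph, such as a social network, a protein interaction network, or a knowledge base. To evaluate an MPNN for link prediction, one withholds a random set of edges and trains on the rest. Each training edge is removed from the input while it is being predicted, since its presence would reveal its label (Zhang and Chen, 2018; Dong et al., 2022). Every training example is thus part of the input to the other examples.

Vasileiou et al. (2025) developed a generalization framework for modern node and link predictors, but it does not reach this protocol. Their transductive bound requires inputs that do not depend on the split, and their inductive bound is vacuous when all samples come from one graph. Later single-graph analyses assume latent position models (Keriven and Viegas, 2026; Jiao et al., 2026); see Appendix A for related work. The obstacle is real: a class of VC dimension one can have zero training error and still miss every test link.

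**Present work** We analyze this protocol with no assumption on the graph or its labels. Specifically,

1. we bound the generalization gap of MPNNs whose aggregation counts up to $\kappa$, without any continuity or stability assumption (Theorem 6). The dependence on $\kappa$, the graph size, the class size, and the sample size is optimal (Theorem 7).
2. We classify all aggregation functions over finite alphabets by whether their sample complexity is polylogarithmic (Theorem 8). We also treat max aggregation with real weights (Corollary 9).
3. For sum and mean aggregation, which fall on the negative side, we prove a margin bound that holds on every graph. At fixed depth it is optimal up to a logarithm of the margin (Theorem 10).

The main tool is an exponential inequality for leave-one-out sums of functions that may be highly unstable (Theorem 5). Its proof uses the encoding method from circuit complexity.

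*Taken together, the results show that when the graph is itself the training set, model capacity alone does not determine generalization. One must also know how far the aggregation can count.*

## 2 Background

We first fix the architecture and the statistical setting. We write $A-e$ for $A\setminus\{e\}$ and $\{\!\{\cdot\}\!\}$ for multisets.

### 2.1 Message-passing neural networks

An $L$-layer MPNN starts from states $h^0_v$ and computes

$$h_v^t=\mathsf{UPD}\Big(h_v^{t-1},\ \mathsf{AGG}\{\!\{\mathsf{MSG}(h_v^{t-1},h_{v'}^{t-1})\mid v'\in \mathcal N_t(v)\}\!\}\Big),\qquad t=1,\dots,L. \tag{1}$$

A readout maps the final states of two designated nodes, which may coincide, to a prediction. Unless stated otherwise, the states lie in arbitrary sets, and $\mathsf{MSG}$, $\mathsf{UPD}$ and the readout are arbitrary functions. They may depend on the layer and on the nodes involved, so shared weights and relation types are special cases.

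### 2.2 Learning from a single graph

Let $\Omega$ be a set of $N=m+u$ *targets* with fixed labels $y_e$, where $m,u\ge1$. A predictor $h$ receives a set $A\subset\Omega$ of observed targets and a target $e\notin A$. Its loss is $f(A,e)=\ell(h(A,e),y_e)\in[0,1]$. The training set $S$ is a uniformly random $m$-subset of $\Omega$. The training risk, test risk, and generalization gap are

$$R_m=\frac1m\sum_{e\in S}f(S-e,e),\qquad R_u=\frac1u\sum_{e\notin S}f(S,e),\qquad \Delta(h)=R_u-R_m .$$

**Transductive link prediction** The targets are node pairs, labeled as edges or non-edges. The input $(A,e)$ is the graph formed by the edges in $A$ and a fixed, possibly empty, set of background edges, with the pair $e$ marked. Then $R_m$ is the training loss with target-link removal.

**Inductive node prediction** The targets are the nodes of a graph $G$, and the input $(A,e)$ is the induced subgraph $G[A\cup\{e\}]$ rooted at $e$. Then $R_m$ is the ordinary training loss on the single graph $G[S]$. The risk $R_u$ is the average loss on an unseen node when it joins this graph.

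The only randomness is the split. By conditioning, our upper bounds also hold for every random graph model, with arbitrary dependence among edges, features, and labels.

## 3 Local MPNNs and the counting range

### 3.1 Local MPNNs

Following the generalized MPNNs of Vasileiou et al. (2025), we let (1) run on a transformed graph that depends on the target. We call its nodes *sites*.

**Definition 1.** A *$c$-local MPNN*, for $c\ge1$, has for each target $e$ a fixed set of at most $n$ sites, including the two readout sites. Each initial state, and each statement "$v'\in\mathcal N_t(v)$", is determined by whether each of at most $c$ fixed targets belongs to $A$. These targets may differ from one state or statement to another. Removing targets from $A$ never adds neighbors.

We assume $n\ge2$ and $N\le n^2$. Ordinary MPNNs and conditional MPNNs (Zhu et al., 2021; Huang et al., 2023) are $1$-local, with the nodes as sites. Pooling is one more layer, directed into an extra site. Pooling over common neighbors (Wang et al., 2024) is $2$-local. SEAL (Zhang and Chen, 2018) with one-hop subgraphs and labels is $5$-local.

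### 3.2 The counting range

**Definition 2.** Consider an aggregation function on multisets of at most $n$ messages.

- If the messages come from a finite alphabet $\Sigma$, its *counting range* $\kappa(n)$ is the least $\kappa\ge1$ such that truncating all multiplicities at $\kappa$ never changes its value.
- For arbitrary messages, it is *$(d,\kappa)$-selective* if there are $d$ linear orders on the messages such that its value is determined by the $\kappa$ largest messages in each order. Messages are counted with multiplicity, and all are taken if there are fewer than $\kappa$.

Every aggregation over $\Sigma$ is $(|\Sigma|,\kappa(n))$-selective: for each letter, take an order with that letter on top. The coordinatewise maximum on $\mathbb R^d$ is $(d,1)$-selective. The *capped sum* $\min\{\kappa,\sum_i a_i\}$ of Boolean messages is $(1,\kappa)$-selective. On Boolean messages, the sum and the mean have counting range at least $n-1$.

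## 4 Concentration under leave-one-out dependency

Encode the training set by its indicator vector $x$. A selective aggregation looks through the possible messages in order and stops after finding $\kappa$ that are present. The next definition isolates this operation.

**Definition 3.** A *term* is a conjunction of literals on distinct variables. A *scan* of width $w\ge1$ and cap $\kappa$ is a finite ordered list of terms with at most $w$ literals each. Its *value* at $x$ is the list of positions of its first $\kappa$ true terms, or of all true terms if there are fewer.

Suppose some variables are hidden and the others are visible. To *traverse* a scan, go through its terms in order. Skip a term if a visible variable or an earlier answer falsifies it. Otherwise, query all of its variables that are still unknown. Stop once $\kappa$ terms have turned out true or the list ends. The traversal is a decision tree for the value of the scan.

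The following lemma is a version of the multi-switching lemmas of Håstad (2014) and Kumar (2023). We prove it in the form we need.

**Lemma 4.** Fix $M$ scans of width $w$ and cap $\kappa$, and let $r=\kappa+\lceil\log_2M\rceil$. Draw $x$ uniformly, and independently hide each variable with probability $1/(512w)$. There is an adaptive procedure that makes a further set $Q$ of variables visible, with $\mathbb E e^{|Q|}\le2$, after which each traversal makes at most $r$ queries, whatever the answers. The variables still hidden are conditionally uniform.

This lemma will handle the first $L-1$ layers of a network. For the last layer we use the following inequality.

**Theorem 5.** Let $x$ be uniform on $\{0,1\}^F$. For each $e\in F$, let $f_e(x)\in[0,1]$ be a function of the values of $p$ scans of width $w$ and cap $\kappa$, none of which contains $x_e$. Put $B=72p\kappa w$. Then, for $|\lambda|\le1/(2B)$,

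$$\mathbb E\exp\Big(\lambda\sum_{e\in F}(1-2x_e)f_e(x)\Big)\le2\exp\big(2B\lambda^2|F|\big).$$

The scans may be arbitrarily long. At a point where all its terms are false, $f_e$ may change when any one of the other variables is flipped. Bounded-difference and uniform stability arguments therefore do not apply.

## 5 Graph learning and generalization

**Selective aggregation** We now state the main result. It is uniform over the class, so it covers every training algorithm.

**Theorem 6.** Let $\mathcal H$ be a finite class of $c$-local $L$-layer MPNNs with $(d,\kappa)$-selective aggregation. For every graph, every loss in $[0,1]$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\max_{h\in\mathcal H}|\Delta(h)|\le C\sqrt{\frac{\kappa(\kappa+\log n)^{L-1}\,\log(n|\mathcal H|/\delta)}{\min\{m,u\}}},$$

where $C$ depends only on $c$, $d$ and $L$.

With fixed inputs, the corresponding bound has no factor $\kappa(\kappa+\log n)^{L-1}$. Here that factor is necessary.

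**Theorem 7.** Fix $L\ge1$ and let $n$ be sufficiently large. For integers $\kappa\ge1$ and $K\ge2$, put

$$k=\kappa\max\{\kappa,\lfloor\tfrac14\log_2n\rfloor\}^{L-1}.$$

Let $m=u\le\sqrt n$ be a multiple of $kK$. There are a link prediction task on at most $n$ nodes and a class of $2^K$ $1$-local $L$-layer MPNNs, using the sum capped at $\kappa$, such that for the $0$-$1$ loss

$$\mathbb E\max_{h\in\mathcal H}\Delta(h)\ge\frac14\sqrt{\frac{kK}{m}} .$$

For $K\ge\log n$, the two bounds agree up to a constant. For max aggregation, which is the case $\kappa=1$, each further layer multiplies the sample complexity by $\Theta(\log n)$, even if the number of hypotheses stays the same.

**Classifying aggregation functions** Fix $c$, $L$, and any aggregation function over a finite alphabet. Consider all tasks with the $0$-$1$ loss, and all classes of at most $2^K$ such networks on at most $n$ sites. Let $m^*(n,K)$ be the least $m_0\ge1$ such that $\min\{m,u\}\ge m_0$ always implies $\Pr(\max_h|\Delta(h)|\le\frac12)\ge\frac12$.

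**Theorem 8.** For all $n\ge3$ and $K\ge0$,

$$\kappa\big(\lfloor (n-1)/2\rfloor\big)\ \le\ m^*(n,K)\ \le\ C\,\kappa(n)\big(\kappa(n)+\log n\big)^{L-1}(K+\log n),$$

where $C$ depends only on $c$, $L$ and the alphabet size. Hence, for $K$ polylogarithmic in $n$, the sample complexity is polylogarithmic if and only if the counting range is. The same equivalence holds with $n^{o(1)}$ in place of polylogarithmic.

Injective aggregation is the standard route to Weisfeiler–Leman expressivity (Xu et al., 2019). It has $\kappa(n)=n$, so it always falls on the negative side.

For sums and means, the failure persists with negative examples and with any split. Take a star whose targets are edges and non-edges at the hub, and predict a link if and only if the hub's degree is below $\theta$. Choosing $\theta$ equal to the hub's degree in the training graph gives zero training error and misses every test link. A sum computes this degree. So does a mean, once we add one background leaf with feature $1$ and give the other leaves feature $0$.

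By contrast, no choice of weights can make max aggregation fail on large samples.

**Corollary 9.** Fix a $c$-local $L$-layer architecture with coordinatewise max aggregation and finitely many relation types. Let its message, update, and readout functions be ReLU networks with shared weights $\theta\in\mathbb R^P$, and predict by the sign of the output. On every graph, with probability at least $1-\delta$,

$$\sup_{\theta\in\mathbb R^P}|\Delta(h_\theta)|\le C\sqrt{\frac{(\log n)^{L-1}\log(n/\delta)}{\min\{m,u\}}},$$

where $C$ depends only on $c$ and the architecture.

**Sum and mean aggregation with a margin** Now let states and messages lie in normed spaces, with $\|h_v^0\|\le1$. Let each layer use the sum or the mean, with empty aggregates equal to zero. Let $\theta$ range over the unit ball of a $P$-dimensional normed space. Assume that each message, update, and readout function $\varphi_\theta$ has constants $\rho>0$ and $\alpha,\beta\ge0$ such that

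$$\|\varphi_\theta(0,0)\|\le\rho,\qquad\|\varphi_\theta(a,b)-\varphi_\theta(a',b')\|\le\alpha\|a-a'\|+\beta\|b-b'\|,$$

$$\|\varphi_\theta(a,b)-\varphi_{\theta'}(a,b)\|\le\Gamma\|\theta-\theta'\|\,(\rho+\alpha\|a\|+\beta\|b\|),$$

with a common $\Gamma\ge1$. This includes the bounded-weight sum layers of Vasileiou et al. (2025).

Let $s_\theta(A,e)\in\mathbb R$ be the output. To define its *mass* $\mu(A,e)$, run the same network on scalars. Replace the initial states by $1$, each $\varphi_\theta(a,b)$ by $\rho+\alpha a+\beta b$, and each mean by a maximum. For sums, $\mu$ is a weighted size of the unrolling trees. For means, it is bounded independently of the graph.

**Theorem 10.** Consider a $c$-local $L$-layer network of this form. Let its loss be $\ell(s_\theta/\mu,y)\in[0,1]$, where $\ell(\cdot,y)$ is $1/\gamma$-Lipschitz and $0<\gamma\le1$. On every graph, with probability at least $1-\delta$,

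$$\sup_\theta|\Delta(h_\theta)|\le C\sqrt{\Big(\frac{cL}{\gamma m}+\frac1u\Big)\Big(P\log\frac{2\Gamma L}{\gamma}+\log\frac1\delta\Big)},$$

where $C$ is absolute. The same holds if $\mu$ is replaced by any constant upper bound on it.

Conversely, let $\gamma=1/(6k)$ for an integer $k\ge1$, let $P\ge2$, and let $m=u$ be a multiple of $kP$. On a suitable task, a one-layer sum network with $c=\Gamma=1$ has $\mathbb E\sup_\theta\Delta(h_\theta)\ge\sqrt{P/(96\gamma m)}$.

In particular, a fixed mean-aggregation architecture with bounded weights has a cross-entropy gap of order $\min\{m,u\}^{-1/2}$ on every graph.

## 6 Limitations and looking ahead

The constant in Theorem 6 grows quickly with depth, so the theorem identifies rates and will not give useful numerical certificates for deep networks. The lower bounds use worst-case graphs, and Theorem 7 uses background edges of two relation types. Its exact rate is proved for the capped sum, while a general aggregation has the weaker lower bound of Theorem 8. We assume a uniform split and the removal of one training target at a time. Test nodes join the training graph one at a time, so transfer to a separate graph is not covered. We report no experiments.

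*Looking ahead,* it would be useful to treat networks that mix maxima with sums, and splits made by time.

## 7 Conclusion

We studied node and link prediction when the training examples also form the input graph. The counting range decides which aggregations generalize from polylogarithmically many examples on every graph, and we found the optimal rate for selective aggregation. *Max aggregation generalizes for all weights. Sum and mean aggregation do not, but a margin restores their generalization with no assumption on the graph.*

## A Related works

**Generalization for node- and link-level prediction** The transductive bounds of Esser et al. (2021), Lee et al. (2024), Vasileiou et al. (2025), and Park et al. (2026) treat the message-passing graph as fixed. Keriven and Viegas (2026) study training on one latent position graph. Under that model they control the risk on a fresh graph, which we do not. Jiao et al. (2026) also assume a latent space model, and their bound contains the distance between the observed and complete adjacency matrices. To our knowledge, no earlier uniform bound covers split-dependent inputs on arbitrary graphs.

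**Target leakage** Dong et al. (2022) and Zhu et al. (2024) analyze the harm of leaving the target link in the input. Our lower bounds concern the leakage that remains after its removal. The star example is a graph version of the leakage of leave-one-out target statistics noted by Prokhorenkova et al. (2018).

**Leave-one-out estimates** Classical analyses rest on stability (Devroye and Wagner, 1979; see also Bousquet et al., 2020). Only Theorem 10 follows that route. Its auxiliary estimate, Lemma 14, adapts the method of Chatterjee (2007) to average sensitivity in the sense of Varma and Yoshida (2021).

**Circuits and logic** The encoding in Lemma 11 follows Razborov (1995). Kumar (2023) extended switching lemmas to gates that count up to a threshold, and Lecomte and Tan (2021) used encodings to bound Fourier coefficients of a single DNF. The new step in Theorem 5 uses the fact that variables and formulas share one index set: decoding a variable also identifies a formula to decode next. The polylogarithmic boundary in Theorem 8 parallels that for symmetric functions in $\mathsf{AC}^0$ (Fagin et al., 1985). Barceló et al. (2020) and Grohe (2023) relate the expressivity of MPNNs to logic and circuits.

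## B Missing proofs from Section 4

### B.1 Encoding traversals

Fix $x\in\{0,1\}^F$ and a set of hidden variables. A *run* is a sequence of rounds. Each round traverses one scan, with answers that need not agree with $x$. At the end of the round, the queried variables become visible with their true values. Further variables may be made visible between rounds.

**Lemma 11.** Every run can be encoded by a string $z\in\{0,1\}^F$ and one record per round, with the following properties.

1. The record of a round with $s$ queries lies in a fixed set of size at most $\min\{(8\kappa w)^s,\ 2^\kappa(16w)^s\}$.
2. A decoder that is given $z$, and is told the scan and the record at the start of each round, recovers that round's queried variables in order. After the last round it recovers $x$.

*Proof.* Each variable is queried at most once, on behalf of one term. Obtain $z$ from $x$ by giving every queried variable the value that its term requires.

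The decoder keeps a working string, initially $z$. Its invariant is that this string agrees with the traversal on all currently known variables, and with $z$ on all others.

Consider the next term for which the traversal makes queries. Its known literals are true, and $z$ satisfies its other literals, so it is true in the working string. Each term passed since the previous querying term, or since the start of the scan, is of one of two kinds. Either known variables falsify it, or it is true and has no unknown variables. In both cases it has the same truth value in the working string. Thus the next querying term is the $i$-th true term from the current position, where $i-1$ is the number of true terms passed. Within a round these numbers $i-1$ sum to at most $\kappa-1$, because the traversal has not stopped.

For each query, record four items:

- the number $i$, or $0$ if the term is that of the preceding query;
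- the position of the variable in the term;
- the answer;
- the true value.

The decoder locates the term, identifies its queried variables, and overwrites them with the answers. At the end of the round it writes in the true values. This preserves the invariant, and the final string is $x$.

The $s$ recorded numbers $i$ lie in $\{0,\dots,\kappa\}$ and sum to at most $s+\kappa-1$. They therefore have at most $\min\{(2\kappa)^s,2^{2s+\kappa}\}$ possibilities. The other items have at most $(4w)^s$. ∎

### B.2 Proof of Lemma 4

While some scan has a sequence of answers leading to more than $r$ queries, choose the first such scan and sequence and perform that round. Let $Q$ be the set of all queried variables. The procedure terminates with the required bound on traversals. Its choices depend only on the hidden set and the visible values, so the remaining bits are conditionally uniform.

A round with $s'>r$ queries has at most $M2^\kappa(16w)^{s'}\le(32w)^{s'}$ choices of scan and record. There are at most $2^s$ ways to split $s$ into round lengths. By Lemma 11, at most $2^{|F|}(64w)^s$ pairs $(x,Q)$ with $|Q|=s$ can occur, over all initial hidden sets.

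Such a pair occurs only if the random string equals $x$ and all of $Q$ was initially hidden. This has probability $2^{-|F|}(512w)^{-s}$. Hence $\Pr(|Q|=s)\le8^{-s}$, and $\mathbb Ee^{|Q|}\le\sum_{s\ge0}(e/8)^s\le2$. ∎

### B.3 Proof of Theorem 5

Put $Y_e=(1-2x_e)f_e(x)$. Since $e^y\le(1+y)e^{y^2}$ for $|y|\le1/2$,

$$\mathbb E e^{\lambda\sum_eY_e}\le e^{\lambda^2|F|}\,\mathbb E\prod_{e}(1+\lambda Y_e)\le e^{\lambda^2|F|}\sum_{T\subseteq F}|\lambda|^{|T|}\Big|\mathbb E\prod_{e\in T}Y_e\Big|. \tag{2}$$

*Exploring $T$.* Fix $T$ and hide exactly its variables. To *process* $e$, traverse its $p$ scans with true answers and append the queried variables to a queue. Starting with an empty queue, repeat the following steps.

- If the queue is nonempty, remove its first element and process it.
- Otherwise, find the smallest hidden $e$ whose processing would make a query. Call it a *seed*, make $x_e$ visible, and process it. If there is no such $e$, stop.

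At the end, the visible bits determine $f_e$ for every $e\in T$. Indeed, each visible element of $T$ has been processed, and the traversals of each hidden element need no queries. The hidden bits are conditionally uniform. If any remains, the conditional mean of $\prod_{e\in T}Y_e$ is therefore zero. Call $(x,T)$ *complete* if none remains. Then

$$\Big|\mathbb E\prod_{e\in T}Y_e\Big|\le\Pr_x\big((x,T)\text{ is complete}\big). \tag{3}$$

*Counting complete pairs.* Consider a complete pair with $a$ seeds and $s$ queried variables, so that $|T|=a+s$. The scans of a seed $e$ do not contain $x_e$, so processing it queries some other variable. Hence $s\ge a$.

A traversal that needs no queries still needs none after more variables become visible. The seeds are therefore chosen in increasing order, and it suffices to specify them as a set.

The run has $p(a+s)\le2ps$ rounds. The $s$ queries can be distributed among them in at most $\binom{2ps+s}{s}\le(9p)^s$ ways. Suppose the decoder of Lemma 11 is given this distribution, the set of seeds, the records, and $z$. It can then maintain the queue itself, so it always knows which scan comes next. It recovers both $x$ and $T$. The number of complete pairs with parameters $(a,s)$ is thus at most

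$$2^{|F|}\binom{|F|}{a}(9p)^s(8\kappa w)^s=2^{|F|}\binom{|F|}aB^s .$$

By (3), and because $B|\lambda|\le1/2$, the sum over $T$ in (2) is at most

$$\sum_{a}\binom{|F|}a|\lambda|^a\sum_{s\ge a}(B|\lambda|)^s\le2(1+B\lambda^2)^{|F|}.$$

The claim follows from $1+B\le2B$. ∎

## C Missing proofs from Section 5

### C.1 Proof of Theorem 6

Fix one network. Put

$$r=\kappa+\lceil\log_2(dNn)\rceil,\qquad w_t=3c+2(t-1)dr .$$

*Step 1: independent bits.* Place each target in a set $F_0$ independently with probability $2\min\{m,u\}/N$. Let the bits $x_e$ for $e\in F_0$ be fair coins. Set all other bits to $1$ if $m\ge u$, and to $0$ otherwise. The bits are then independent with mean $m/N$. Write $S=\{e:x_e=1\}$ and $f_e(x)=f(S-e,e)$.

Conditioned on $|S|=m$, the set $S$ is a uniform split. This event has probability at least $1/(N+1)$, since $m$ is a mode of $|S|$.

For $1\le t<L$, let $U_t$ be an independent random set containing each target independently with probability $1/(512w_t)$. Define

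$$J=F_0\cap U_1\cap\dots\cap U_{L-1},\qquad \nu=\mathbb E|J|=2\min\{m,u\}\prod_{t<L}\frac1{512w_t},\qquad D=\sum_{e\in J}(1-2x_e)f_e(x).$$

Given $x$, a target lies in $J$ with probability $\nu/(2m)$ if its bit is $1$, and $\nu/(2u)$ if its bit is $0$. Therefore

$$\mathbb E[D\mid x]=\frac\nu2\,\Delta\qquad\text{whenever }|S|=m. \tag{4}$$

*Step 2: simplifying the layers.* First reveal $F_0$. We construct hidden sets $F_0\supseteq F_1\supseteq\dots\supseteq F_{L-1}$ such that, conditioned on everything revealed up to stage $t$,

- the bits in $F_t$ are uniform, and
- for each target $e$, every layer-$t$ state on the input $(S-e,e)$ is computed by a decision tree of depth at most $c+tdr$ in the variables $F_t-e$.

For $t=0$ this follows from $c$-locality. Assume it for $t-1$, and fix a target $e$ and a site $v$. For each site $v'$, a decision tree of depth at most $w_t$ determines $h_v^{t-1}$, $h_{v'}^{t-1}$, and whether $v'\in\mathcal N_t(v)$. Each leaf at which $v'$ is a neighbor gives a term, which we label with the message sent at that leaf. Over all $v'$, the labels of the true terms form exactly the multiset that $v$ aggregates.

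Sort these terms by decreasing label in each of the $d$ orders. This gives $d$ scans of width $w_t$ and cap $\kappa$. Their values determine the aggregate, and none contains $x_e$.

There are at most $dNn$ such scans over all targets and sites. If $t<L$, reveal $U_t$ and the bits in $F_{t-1}\setminus U_t$, and apply Lemma 4. It reveals a set $Q_t$ with $\mathbb E[e^{|Q_t|}\mid\text{earlier stages}]\le2$. Put $F_t=(F_{t-1}\cap U_t)\setminus Q_t$. The state $h_v^t$ is computed by the tree for $h_v^{t-1}$ followed by $d$ traversals of depth at most $r$. This completes the induction.

*Step 3: the last layer.* After stage $L-1$, each of the two readout states is determined by its $d$ layer-$L$ scans and its preceding state. The preceding state is also determined by a scan, namely the list of leaves of its decision tree. Theorem 5 therefore applies conditionally on the revealed information, with $F=F_{L-1}$ and

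$$B=144(d+1)\kappa w_L .$$

We have $F_{L-1}\subseteq J$ and $J\setminus F_{L-1}\subseteq\bigcup_tQ_t$. For $|\lambda|\le1/(2B)$, Theorem 5 and Cauchy–Schwarz give

$$\mathbb Ee^{\lambda D}\le2\,\mathbb E\,e^{\frac12\sum_t|Q_t|+2B\lambda^2|J|}\le2\Big(\mathbb Ee^{\sum_t|Q_t|}\Big)^{1/2}\Big(\mathbb Ee^{4B\lambda^2|J|}\Big)^{1/2}\le2^Le^{4B\lambda^2\nu}.$$

The last step uses $\mathbb Ee^{\sum_t|Q_t|}\le2^{L-1}$ and the binomial estimate $\mathbb Ee^{y|J|}\le e^{2y\nu}$ for $0\le y\le1$.

By (4) and Jensen's inequality, the uniform split satisfies

$$\mathbb Ee^{\lambda\nu\Delta/2}\le(N+1)2^Le^{4B\lambda^2\nu}.$$

For $0<\varepsilon\le1$, take $\lambda=\pm\varepsilon/(16B)$ to obtain

$$\Pr(|\Delta|\ge\varepsilon)\le2^{L+1}(N+1)\exp\Big(-\frac{\nu\varepsilon^2}{64B}\Big).$$

Finally, $w_1=3c$ and $w_t=O(\kappa+\log n)$ for $t\ge2$. Hence

$$\frac B\nu=O\Big(\frac{\kappa\prod_{t=1}^Lw_t}{\min\{m,u\}}\Big)=O\Big(\frac{\kappa(\kappa+\log n)^{L-1}}{\min\{m,u\}}\Big).$$

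A union bound over $\mathcal H$ finishes the proof. ∎

### C.2 Proof of Theorem 7

We first show that predictors computing parities have a large gap.

**Lemma 12.** Take $K\ge2$ groups of $g$ disjoint stars with $k$ edges each. Let these edges be the targets, all labeled $+1$, and let $m=u=kKg/2$. For $\theta\in\{\pm1\}^K$, let $h_\theta$ predict $\theta_j(-1)^{\deg}$ on a target in group $j$, where $\deg$ is the number of edges of its star present in the input. For the $0$-$1$ loss,

$$\mathbb E\max_\theta\Delta(h_\theta)\ge\frac14\sqrt{\frac{kK}m}.$$

*Proof.* Let star $i$ of group $j$ have $D_{ji}$ training edges, and put $\sigma_{ji}=(-1)^{D_{ji}}$. Its test edges have loss $(1-\theta_j\sigma_{ji})/2$, and its training edges have loss $(1+\theta_j\sigma_{ji})/2$. Since $\sum_{j,i}(k-2D_{ji})=0$,

$$\Delta(h_\theta)=-\frac1{Kg}\sum_{j,i}\theta_j\sigma_{ji},\qquad\max_\theta\Delta(h_\theta)=\frac1{Kg}\sum_j\Big|\sum_i\sigma_{ji}\Big| .$$

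For each $i$, pair a fixed edge of star $(1,i)$ with a fixed edge of star $(2,i)$. Swap the memberships in $S$ within each pair independently with probability $1/2$. This preserves the law of $S$.

Let $a$ be the number of pairs with exactly one edge in $S$, so $\mathbb Ea\ge g/2$. Given the set before the swaps, these pairs make $a$ of the signs $\sigma_{1i}$ independent and uniform, and the other signs are fixed. A sum of $a$ independent uniform signs has expected absolute value at least $\sqrt{a/2}\ge a/\sqrt{2g}$ (Szarek, 1976). By symmetry, adding a constant cannot decrease this expectation.

Thus $\mathbb E|\sum_i\sigma_{1i}|\ge\sqrt{g/8}$, and likewise in every group. The expected maximum is at least $1/\sqrt{8g}=\frac14\sqrt{kK/m}$. ∎

It remains to compute these parities in $L$ layers. The initial state of a leaf records whether it is adjacent to the target's hub, which is $1$-local. Each hub's feature identifies its group, so the readout can apply $\theta_j$. If $L=1$, then $k=\kappa$ and the hub counts its neighbors.

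For $L\ge2$, we attach to each star a version of the standard small-depth parity circuit, built from background edges. The leaves are at level $0$ and the hub is at level $L$. In layer $t$, only messages from level $t-1$ to level $t$ may be nonzero. Put $b=\lfloor\frac14\log_2n\rfloor$.

If $\kappa\ge b$, use a $\kappa$-ary tree. Each inner node reads the parity of its children from their capped sum.

If $\kappa<b$, arrange the leaves in nested blocks. A level-$0$ block is a leaf, and a level-$t$ block consists of $b$ blocks of level $t-1$. There are $\kappa$ blocks at level $L-1$. For each block of level $t\ge1$ and each $z\in\{0,1\}^b$, add a gate that should be on exactly when the parities of its sub-blocks equal $z$.

- At level $1$, the gate checks that no leaf disagrees with $z$. Two relation types specify whether a leaf sends its bit or the complement.
- At higher levels, the gate checks that no gate of a sub-block is on whose pattern has the wrong parity for that sub-block.

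Both checks ask whether a capped sum is zero. Exactly one gate per block is on. The hub sums the gates with odd patterns in its $\kappa$ top blocks. The result is the number of odd blocks, which is at most $\kappa$ and gives the required parity.

In either case, the graph has at most $2m(2+L2^b)\le n$ nodes for large $n$. Lemma 12 now proves the theorem. ∎

### C.3 Proof of Theorem 8

The upper bound is Theorem 6 with $d=|\Sigma|$.

For the lower bound, let $n'=\lfloor(n-1)/2\rfloor$ and $\kappa=\kappa(n')$. We may assume $\kappa\ge2$. Truncation at $\kappa-1$ changes the aggregate of some multiset, while truncation at $\kappa$ never does. Deleting copies one at a time therefore yields a multiset $X$ with $|X|\le n'$ and a letter $a$ of multiplicity exactly $\kappa$, such that deleting one copy of $a$ changes $\mathsf{AGG}(X)$.

Build a star with one background leaf for each element of $X$ other than the copies of $a$. Each such leaf sends its letter. Add $2\kappa$ leaves that send $a$, let their edges be the targets, and set $m=u=\kappa$. The star has at most $2n'+1\le n$ nodes.

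Predict a link if and only if the hub's first-layer aggregate differs from $\mathsf{AGG}(X)$. For every split, the hub receives $X$ on each test input, and $X$ less one copy of $a$ on each training input. Hence $R_m=0$ and $R_u=1$. ∎

### C.4 Proof of Corollary 9

We count the distinct predictors on a fixed task. Over all inputs, the initial states take at most $2^cNn$ values. Call these the expressions of level $0$.

To form an expression of level $t$, choose a level-$(t-1)$ expression for the receiver. For each message coordinate, choose a level-$(t-1)$ expression and a relation type for the sender attaining the maximum. Alternatively, declare the neighborhood empty. Substitute these choices into (1). For a fixed architecture, this produces $n^{O(1)}$ expressions.

Once the activation pattern of its boundedly many ReLU units is fixed, each expression is a polynomial map of bounded degree in $\theta$. Over all expressions and patterns, collect the preactivations, the differences between two message coordinates, and the readout values. The signs of these $n^{O(1)}$ polynomials determine, layer by layer, an expression and a pattern for every state on every input. They therefore determine all predictions.

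By Warren's bound, in the form given by Goldberg and Jerrum (1995), $M\ge P$ polynomials of degree at most $q$ in $P$ variables have at most $(8eqM/P)^P$ sign vectors in $\{-,0,+\}^M$. There are thus $n^{O(1)}$ distinct predictors, and Theorem 6 applies. ∎

### C.5 Proof of Theorem 10

Say that a loss $f$ has *sensitivity* $\sigma$ if $\sum_{j\in A}|f(A,e)-f(A-j,e)|\le\sigma$ for every input $(A,e)$.

**Lemma 13.** The losses $f_\theta$ in Theorem 10 have sensitivity $5cL/\gamma$. They satisfy $\|f_\theta-f_{\theta'}\|_\infty\le3\Gamma L\|\theta-\theta'\|/\gamma$.

*Proof.* Fix $(A,e)$, and let a superscript $j$ denote evaluation on $(A-j,e)$. Messages are defined for all pairs of sites, adjacent or not. We claim that every quantity $z$ computed with at most $t$ nested aggregations, together with its mass $\mu$, satisfies

$$\|z\|\le\mu,\qquad\mu^j\le\mu,\qquad\sum_j(\mu-\mu^j)\le ct\mu,\qquad\sum_j\|z-z^j\|\le2c(t+1)\mu. \tag{5}$$

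Initial states satisfy (5) with $t=0$, and applying $\varphi_\theta$ preserves it.

Now aggregate messages $z_i$ with masses $\mu_i$ over a nonempty neighborhood $\mathcal N$. (An empty one stays empty under deletions.) Let $I_j\subseteq\mathcal N$ be the neighbors lost by deleting $j$. Each neighbor belongs to at most $c$ of the sets $I_j$. The first two inequalities in (5) are immediate. For a sum,

$$\|z-z^j\|\le\sum_{i\in I_j}\mu_i+\sum_{i\in\mathcal N}\|z_i-z_i^j\|,\qquad\mu-\mu^j\le\sum_{i\in I_j}\mu_i+\sum_{i\in\mathcal N}(\mu_i-\mu_i^j).$$

For a mean, let $i^*$ attain $\mu=\max_i\mu_i$. Changing first the messages and then the neighborhood gives

$$\|z-z^j\|\le\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\|z_i-z_i^j\|+\frac{2|I_j|}{|\mathcal N|}\mu,\qquad\mu-\mu^j\le\mu\,\mathbf 1[i^*\in I_j]+\mu_{i^*}-\mu_{i^*}^j .$$

In both cases, summing over $j$ proves (5) with $t+1$ in place of $t$. For the output $s$, it follows that

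$$\sum_j\Big|\frac s\mu-\frac{s^j}{\mu^j}\Big|\le\sum_j\frac{|s-s^j|+\mu-\mu^j}{\mu}\le5cL .$$

A second induction shows that a quantity computed with $i$ nested functions $\varphi_\theta$ changes by at most $i\Gamma\|\theta-\theta'\|\mu$ when $\theta$ is replaced by $\theta'$. For the output, $i\le2L+1\le3L$. Both estimates remain valid with a constant upper bound on $\mu$ as the normalizer. The Lipschitz property of $\ell$ finishes the proof. ∎

**Lemma 14.** Let $f\in[0,1]$ have sensitivity $\sigma$, and put $V=(\sigma+1)/m+1/u$. Then $\Pr(|\Delta|>10\sqrt{V\tau})\le2e^{-\tau}$ for all $\tau\ge1$.

*Proof.* We may assume $V<1$, so $m\ge2$. For a $k$-set $A$, let $T(A)$ be its test risk and $\Delta(A)$ its gap, with the averages taken over $N-k$ test and $k$ training targets. Let $\lceil m/2\rceil<k\le m$, and let $j$ be uniform in $A$.

Adding or dropping one term changes an average of numbers in $[0,1]$ by at most the reciprocal of the larger number of terms. Together with the sensitivity bound, this gives

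$$\mathbb E_j|T(A)-T(A-j)|\le\frac\sigma k+\frac1u\le2V,$$

$$\mathbb E_j|\Delta(A)-\Delta(A-j)|\le\frac\sigma k+\frac1u+\frac\sigma{k-1}+\frac1k\le4V .$$

Fix $\lambda>0$, and let $\Psi_k=\log\mathbb Ee^{\lambda\Delta(A)}$ for a uniform $k$-set $A$. On pairs $(A,j)$ with $j\in A$, let $\mathbb P$ and $\mathbb Q$ have densities $e^{\lambda\Delta(A)-\Psi_k}$ and $e^{\lambda\Delta(A-j)-\Psi_{k-1}}$ relative to the uniform law. Under $\mathbb P$, the element $j$ is uniform in $A$ given $A$. Hence

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb E_{\mathbb P}\Big(\log\frac{d\mathbb P}{d\mathbb Q}\Big)_+\le4\lambda V+(\Psi_{k-1}-\Psi_k)_+ .$$

Under $\mathbb Q$, the element $j$ is uniform outside $A-j$ given $A-j$. So $T(A-j)-f(A-j,j)\in[-1,1]$ has $\mathbb Q$-mean zero. Since $\Psi_k$ is convex in $\lambda$ and vanishes at $0$,

$$\Psi_k\le\lambda\,\mathbb E_{\mathbb P}\Delta(A)\le\lambda\big(2V+2\,\mathrm{TV}(\mathbb P,\mathbb Q)\big)\le a+2\lambda(\Psi_{k-1}-\Psi_k)_+,$$

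where $a=2\lambda V+8\lambda^2V$. Rearranging gives

$$(\Psi_k-a)_+\le\frac{2\lambda}{1+2\lambda}(\Psi_{k-1}-a)_+ .$$

Iterate $\lfloor m/2\rfloor\ge m/3$ times, starting from $\Psi_{\lceil m/2\rceil}\le\lambda$. Bernoulli's inequality yields

$$\Psi_m\le a+6\lambda^2/m\le2\lambda V+14\lambda^2V .$$

Thus $\Delta\le2V+\sqrt{56V\tau}\le10\sqrt{V\tau}$, except with probability $e^{-\tau}$. The same argument applied to $1-f$ gives the other tail. ∎

*Upper bound.* Take $\sigma=5cL/\gamma$ and define $V$ as above. By Lemma 13 and the volume bound for covering a ball, $\{f_\theta\}$ contains a $4^{-i}$-net $\mathcal F_i$ in the supremum norm of size at most $(9\Gamma L4^i/\gamma)^P$. We take $\mathcal F_0$ to be a single function.

Suppose two losses have difference $g$ with $\|g\|_\infty\le\eta\le1$. Then $(g+\eta)/(2\eta)$ lies in $[0,1]$ and has sensitivity $\sigma/\eta$. The gap is linear in the loss and vanishes on constants. Lemma 14 therefore gives $|\Delta(g)|\le20\sqrt{\eta V\tau}$, except with probability $2e^{-\tau}$.

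For $i\ge1$, apply this to the difference between each member of $\mathcal F_i$ and a nearest member of $\mathcal F_{i-1}$, with $\eta=4^{1-i}$ and

$$\tau_i=P\log(9\Gamma L4^i/\gamma)+(i+2)\log2+\log(1/\delta).$$

Apply Lemma 14 to $\mathcal F_0$ with $\tau_0$. The failure probabilities sum to at most $\delta$. Outside the failure event, telescoping gives

$$\sup_\theta|\Delta(h_\theta)|\le10\sqrt{V\tau_0}+\sum_{i\ge1}40\cdot2^{-i}\sqrt{V\tau_i},$$

which is of the claimed order.

*Lower bound.* Use the task of Lemma 12 with $K=P$. Give each hub the one-hot vector of its group, with the $\ell_1$ norm on features and the $\ell_\infty$ norm on $\theta$. Let all messages equal $1$, let

$$\mathsf{UPD}_\theta(a,b)=\cos\big(\pi(b+\langle\theta,a\rangle)\big),$$

and read out the hub's state. The constants $(\rho,\alpha,\beta)$ are $(1,0,0)$ for the message, $(1,\pi,\pi)$ for the update, and $(1,1,0)$ for the readout, with $\Gamma=1$.

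The target's hub has degree at most $k-1$ in every input, so $\mu\le2+\pi k\le1/\gamma$. For $\theta\in\{0,1\}^P$, the outputs are exactly the $\pm1$ predictions of Lemma 12. The ramp loss $\min\{1,\max\{0,1-ys/(\gamma\mu)\}\}$ then equals the $0$-$1$ loss. Lemma 12 gives

$$\mathbb E\sup_\theta\Delta(h_\theta)\ge\frac14\sqrt{\frac{kP}m}=\sqrt{\frac P{96\gamma m}}.\qquad∎$$
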